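# Local Dependence Graphs for Relabelled Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract**

The whole trajectories of a discrete time process with independent start obey the d-separations of its local dependence graph, even if the graph has cycles. This property survives when every trajectory is replaced by an arbitrary label, so that time is forgotten. We ask what else survives. We characterise when all laws of relabelled trajectories produced by one graph are also produced by another, and we give a polynomial time test of equality of the two models. Once redundant edges are deleted, the model determines every feedback loop, together with its orientation and its inputs. Almost every sufficiently long binary process carries all this information. We also find the graphs for which d-separation is the only constraint.

**Keywords:** Local dependence graphs, feedback, model equivalence, cluster graphs

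## 1. Introduction

Verma and Pearl (1990) proved that two directed acyclic graphs (DAGs) describe the same distributions exactly when they have the same adjacencies and v-structures. Chickering (1995, 2002) characterised equivalence and inclusion by elementary transformations. For graphs with cycles, Richardson (1996) determined when the d-separations coincide; see also Claassen and Mooij (2023). Equality of the sets of distributions has been studied for linear structural equations, both Gaussian (Ghassami et al., 2020; Johnson and Semnani, 2025) and non-Gaussian (Lacerda et al., 2008; Drton et al., 2025). In each of these cyclic theories, a directed cycle is equivalent to its reversal.

Local dependence graphs (Schweder, 1970; Didelez, 2007) give cycles a temporal meaning. Their equivalence theory compares the past with the future (Mogensen and Hansen, 2020; Kempf et al., 2026), so it requires knowing when each observation was made. However, Niemiro and Rajkowski (2023, Theorem 3.2) state a Markov property whose conclusion does not refer to time: under independent initialisation, d-separation implies conditional independence of whole subprocesses. Each trajectory is treated there as a single random variable.

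This suggests a question. Suppose that every node reports its trajectory in an unknown one-to-one code. *What does the joint law of the reports say about the graph?* The same question arises when the variables of a Bayesian network are merged into clusters whose internal structure is then lost. For such cluster graphs, separation and identification of causal effects have been studied by Anand et al. (2023) and, with cycles, by Yvernes et al. (2025). To our knowledge, inclusion and equality of the resulting cyclic models have not been characterised.

We solve the inclusion problem in Theorem 3.2 and the equivalence problem in Theorems 3.4 and 3.5. No functional form is assumed. The answer is much finer than Richardson's equivalence. For example, distinct strongly connected tournaments have distinct models, although none of them has any d-separation. Theorem 3.7 says when the converse of the Markov property holds, that is, when every law obeying the d-separations comes from a process.

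The main difficulty is that a competing explanation may cut the reports into time steps in any way, unrelated to the true one. A Ramsey argument shows that it suffices to consider explanations which run groups of nodes one after another, keeping the true time order inside each group.

## 2. The setup

All graphs are directed, have the same finite set of nodes $V$, and contain all self-loops. Thus $v\in\mathrm{pa}(v)$. A *cycle* is a directed cycle through at least two nodes. A *component* is a strongly connected component. A *v-structure* is a triple $a\to c\leftarrow b$ with $a,b$ distinct and non-adjacent.

A *$G$-process* is a process $\mathbf X=(X_v(t):v\in V,\ t=0,\dots,N)$ with finite state spaces such that

$$\mathbb P\big(X(t)=x\mid \mathbf X(<t)\big)=\prod_v p_{v,t}\big(x_v\mid \mathbf X_{\mathrm{pa}(v)}(<t)\big),\qquad t=0,\dots,N. \tag{1}$$

For $t=0$ this means independent initialisation. Equivalently, for all $v$ and $t$,

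$$X_v(t)\perp\!\!\!\perp\big(\mathbf X(<t),X_{V\setminus\{v\}}(t)\big)\ \big|\ \mathbf X_{\mathrm{pa}(v)}(<t). \tag{2}$$

We write $\mathbf X_v$ for the whole trajectory at $v$.

**Definition 2.1** *The **trajectory model** $\mathcal T(G)$ is the set of laws of vectors $(f_v(\mathbf X_v):v\in V)$, where $\mathbf X$ is a $G$-process of any length and each $f_v$ is one-to-one on the trajectories of positive probability.*

Restricting to homogeneous Markov chains would give the same model, because a node can store its history in its state.

Let $\mathcal D(G)$ be the set of laws of finite-valued vectors $(Y_v)$ that satisfy all conditional independences given by d-separation in $G$. The theorem of Niemiro and Rajkowski quoted above says that $\mathcal T(G)\subseteq\mathcal D(G)$. For acyclic $G$ equality holds, since a Bayesian network can be sampled one node at a time.

**Example** Let $G$ be the cycle $a\to b\to c\to a$. A *noisy copy* of a bit agrees with it with probability $2/3$. Node $a$ draws a fair bit $\xi$. Then $b$ draws a noisy copy $Y_b$ of $\xi$, and $c$ draws a noisy copy $Y_c$ of $Y_b$. Finally, if $\xi=1$, node $a$ draws a noisy copy of $Y_c$. The trajectory $Y_a$ has three values, and we obtain a positive law $p\in\mathcal T(G)$ on twelve points.

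No process on the reversed cycle produces $p$. If one did, (1) would give
$$p=q_a(y_a,y_b)\,q_b(y_b,y_c)\,q_c(y_c,y_a),$$
where $q_v$ is the product of the transition probabilities of $v$. Let $t_b$ be the first time at which the two trajectories of $b$ differ, and define $t_c$ likewise. These are the only times at which $b$ and $c$ make a random choice.

The conditional odds ratio between $Y_b$ and $Y_c$ is not $1$, so $t_c<t_b$. The ratio $p(y_a,y_b,1)/p(y_a,y_b,0)$ takes three values as $y_a$ varies, so the three trajectories of $a$ are already distinct before $t_c$. Hence $a$ makes all its random choices before $t_b$, and $q_a$ does not depend on $y_b$. This contradicts the dependence of $Y_a$ and $Y_b$ given $Y_c$.

## 3. Inclusion and Equivalence Properties

A *schedule* $r$ assigns to each node a *rank* in a linearly ordered set, with ties allowed. It describes a way of disclosing a process. The nodes of lowest rank are disclosed together, in time order, until their trajectories are complete. The nodes of the next rank follow, and so on. We now define the graph of the disclosed process.

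A *walk* is a sequence of at least one edge, each traversed in either direction, with consecutive edges meeting at a node. Repetitions and self-loops are allowed, and the following terms refer to occurrences of nodes on the walk. An inner node is a *collider* if both its arrows point into it, and a *non-collider* otherwise. A *sink* is a collider, or an end node whose arrow points into it. A node *feeds* a sink if the sink is reached from it by following one or more arrows along the walk.

**Definition 3.1** *A walk from $a$ to $b$ is **$r$-open** if*

- *(O1) $a$ and all colliders have rank at most $r(b)$;*
- *(O2) all non-colliders have rank at least $r(b)$;*
- *(O3) every sink fed by the final node $b$, or by a non-collider of rank $r(b)$, has rank less than $r(b)$.*

*The graph $G^r$ has the edge $a\to b$ if $G$ has an $r$-open walk from $a$ to $b$.*

**Example** Let $G$ be $a\to b\to c$, with $r(c)<r(a)=r(b)$. The walks $c\leftarrow b\leftarrow a$ and $b\to c\leftarrow b\leftarrow a$ are $r$-open. Apart from self-loops, $G^r$ has the edges $a\rightleftarrows b$, $c\to a$ and $c\to b$.

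Binary $G$-processes on times $0,\dots,N$ are parametrised by the cube of probabilities $p_{v,t}(1\mid\cdot)$. "Almost every" refers to Lebesgue measure on this cube.

**Theorem 3.2** *There is a number $N_0$, depending only on $|V|$, such that the following holds for all graphs $G,H$.*

*(a) If $G^r\subseteq H$ for some schedule $r$, then $\mathcal T(G)\subseteq\mathcal T(H)$.*

*(b) If there is no such schedule and $N\ge N_0$, then the law of almost every binary $G$-process on times $0,\dots,N$ lies outside $\mathcal T(H)$.*

Some feedback leaves no trace. For instance, $a\rightleftarrows b$ and $a\to b$ both produce every law of two variables. We next describe all such redundancy.

For a component $S$, let $M_S$ be the undirected graph on $\mathrm{pa}(S)$ in which two distinct nodes are adjacent if both belong to $\mathrm{pa}(v)$ for some $v\in S$. For $K\subseteq S$, let $\partial K$ be the set of nodes outside $K$ with an $M_S$-neighbour in $K$.

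**Definition 3.3** *A graph is **reduced** if no proper subgraph has the same trajectory model. A nonempty proper subset $K$ of a component $S$ is **detachable** if*

- *(D1) every node of $S\setminus K$ with a parent in $K$ has all nodes of $\partial K$ as parents;*
- *(D2) the nodes of $K$ can be removed from $M_S$ one by one so that, when a node is removed, its remaining neighbours are its parents and are pairwise adjacent in $M_S$.*

**Example** Add to the cycle $a\to b\to c\to a$ a node $k$ with $a\to k$ and $k\rightleftarrows b$. Then $\{k\}$ is detachable. The graph $a\rightleftarrows b\rightleftarrows c$ has no detachable set.

**Theorem 3.4**

*(a) If $K\subset S$ is detachable, deleting all edges from $K$ to $S\setminus K$ does not change $\mathcal T(G)$.*

*(b) A graph is reduced if and only if it has no detachable set. Every graph without cycles of length two is reduced.*

*(c) A reduced subgraph with the same trajectory model can be found in polynomial time.*

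We call such a subgraph a *reduction* of $G$.

**Theorem 3.5** *Reduced graphs $G$ and $H$ satisfy $\mathcal T(G)=\mathcal T(H)$ if and only if*

- *(i) they have the same adjacencies;*
- *(ii) they have the same v-structures;*
- *(iii) every node lying on a cycle of either graph has the same parents in both.*

*In particular, equality of trajectory models of arbitrary graphs is decidable in polynomial time.*

For DAGs this is the criterion of Verma and Pearl. Since there are finitely many graphs on $V$, Theorems 3.2 and 3.5 give the following.

**Corollary 3.6** *Let $N\ge N_0$. For almost every binary $G$-process on times $0,\dots,N$, the smallest trajectory model containing its law is $\mathcal T(G)$. Hence this law, known only up to relabelling at each node, determines the cycles of a reduction of $G$ and the parents of all nodes on them. If $G$ is strongly connected and has no cycle of length two, it is the only reduced graph with this model.*

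The last result is proved in Appendix A.

**Theorem 3.7** *We have $\mathcal T(G)=\mathcal D(G)$ if and only if a reduction of $G$ is acyclic.*

**Remark** The inclusion and equivalence criteria are unchanged if we allow standard Borel state spaces and Borel relabellings. The proof of Theorem 3.2(a) uses only the global Markov property of finite DAGs. The witnesses in part (b) are finite-valued, so a competing process has finitely many possible trajectories in any case.

## 4. Proofs

Let $w=(w_1,\dots,w_n)$ be a word over $V$, let $Z=(Z_1,\dots,Z_n)$ be finite-valued, and let $\prec$ be a linear order on the positions. We say that $Z$ is *$H$-ordered by $\prec$* if, for every $j$,

$$Z_j\perp\!\!\!\perp(Z_i:i\prec j)\ \big|\ (Z_i:i\prec j,\ w_i\to w_j\text{ in }H). \tag{3}$$

In that case the grouped vector $\big((Z_i:w_i=v):v\in V\big)$ has its law in $\mathcal T(H)$. Indeed, node $w_i$ can emit $Z_i$ at successive times in the order $\prec$, while the other nodes emit a constant.

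A *$(G,w)$-network* is a vector that is $G$-ordered by the natural order. Equivalently, it is a Bayesian network on the DAG $G[w]$ in which $i\to j$ when $i<j$ and $w_i\to w_j$. By (2), a $G$-process listed in time order is such a network.

Let $\prec_r$ order the positions lexicographically by $(r(w_i),i)$. We say that $r$ *carries $G$ to $H$* if, for every word $w$, every $(G,w)$-network is $H$-ordered by $\prec_r$.

We shall test (3) on one simple network. Given a walk from $a$ to $b$, list its occurrences as a word so that all its arrows point forward. Put independent fair bits at the occurrences with no incoming arrow. At every other occurrence put the sum modulo $2$ of the incoming values. Call this the *parity network* of the walk. The value at the final node is the sum of the values at the initial node and the colliders, and it is a fair bit independent of the values at the colliders. Therefore:

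> **(P)** Suppose that the parity network is $H$-ordered by an order in which the predecessors of the final node are exactly the initial node and the colliders. Then $a\to b$ in $H$.

**Lemma 4.1** *A schedule $r$ carries $G$ to $H$ if and only if $G^r\subseteq H$.*

**Proof** Assume $G^r\subseteq H$. Fix $w$ and $j$. Let $P$ be the conditioning set in (3) for $\prec_r$, and let $R$ consist of the other predecessors of $j$. It suffices to show that $P$ d-separates $R$ from $j$ in $G[w]$.

Otherwise, by the walk form of d-separation (Koster, 2002), there is a walk from some $i\in R$ to $j$ with all colliders in $P$ and no non-collider in $P$. A shortest such walk meets $R\cup\{j\}$ only at its ends, so its non-colliders follow $j$ in $\prec_r$. Its letters form a walk in $G$ satisfying (O1) and (O2).

The final node and the non-colliders of rank $r(w_j)$ have positions at least $j$. A sink fed by one of them has position greater than $j$ but precedes $j$ in $\prec_r$, so it has smaller rank. Thus (O3) holds as well. It follows that $w_i\to w_j$ in $H$, contrary to $i\in R$.

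Conversely, assume that $r$ carries $G$ to $H$, and take an $r$-open walk from $a$ to $b$. Let $\Lambda$ consist of the final node, the non-colliders of rank $r(b)$, and all occurrences reachable from these along arrows of the walk. List first the occurrences outside $\Lambda$, then the final node, then the rest of $\Lambda$, each group in topological order.

By (O3), no arrow leads from $\Lambda$ into the final node, so all arrows point forward. Also by (O3), the initial node and the colliders lie outside $\Lambda$ whenever they have rank $r(b)$. Together with (O1) and (O2), this shows that $\prec_r$ satisfies the hypothesis of (P). Hence $a\to b$ in $H$. ■

**Proof of Theorem 3.2** Part (a) follows from Lemma 4.1.

For part (b) we first fix some sizes. For every schedule $r$, up to order-preserving changes of ranks, and every edge of $G^r$, choose an $r$-open walk giving that edge. Let $m\ge5$ be such that every chosen walk has at most $m-2$ occurrences of nodes. By Ramsey's theorem, choose $Q$ so that every colouring of the pairs from $\{1,\dots,Q\}$ with $2^{|V|^2}$ colours has a homogeneous set of size $m$. Let $w$ consist of $Q$ *rounds*, each listing all of $V$, and let $n$ be its length. These sizes can be chosen to depend only on $|V|$.

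Suppose that a set of binary $G$-processes of positive measure has laws in $\mathcal T(H)$. For large $N$ we shall construct $r$ with $G^r\subseteq H$.

*Step 1: one clock serves all processes.* Let $\Omega_v=\{0,1\}^{N+1}$. A *clock* gives, for each $v$, successively finer partitions $\Pi_v(-1),\Pi_v(0),\dots,\Pi_v(L)$ of $\Omega_v$, from the trivial partition to the partition into singletons. The law of a vector $(Y_v)$ with $Y_v\in\Omega_v$ lies in $\mathcal T(H)$ exactly when, for some clock, the blocks of $\Pi_v(t)$ containing $Y_v$ form an $H$-process. (Values of probability zero can be split off at an extra final time.)

Times at which no partition changes can be deleted, so only finitely many clocks matter. For a fixed clock, (2) is a system of polynomial equations in the law, hence in the parameters of the $G$-process. One of these systems holds on a set of positive measure, so it holds identically. This is the genericity argument of Meek (1995). We fix a clock that turns *every* binary $G$-process, including the degenerate ones, into an $H$-process.

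*Step 2: there is an order $\prec$ by which every binary $(G,w)$-network is $H$-ordered.* Identify a binary trajectory with the set of times at which it equals $1$. Let $s_v(x,x')$ be the first clock time at which $x,x'\in\Omega_v$ lie in different blocks, with $s_v(x,x)=\infty$.

For $k\le3n$, colour each set $\{t_1<\dots<t_k\}\subseteq\{0,\dots,N\}$ as follows. For all $u,v\in V$ and all its subsets $x,x',y,y'$, named by their indices, record whether $s_v(x,x')$ is smaller than, equal to or greater than $s_u(y,y')$. The number of colours is bounded independently of $N$ and the clock. By Ramsey's theorem there is $N_0$ such that, for $N\ge N_0$, some set of $3n$ times is homogeneous for every $k\le 3n$. Cut this set into consecutive triples $I_1<\dots<I_n$, and put
$$B_v=\prod_{i:\,w_i=v}I_i\subseteq\Omega_v .$$
An element of $B_v$ is a trajectory with exactly one $1$ in each indicated triple and none elsewhere. Restrict the clock to the sets $B_v$. Call $u$ *active* at time $t$ if its restricted partition changes then, that is, if $t=s_u(y,y')$ for some $y,y'\in B_u$.

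Suppose that some $u\ne v$ is active at $t$. We claim that $\Pi_v(t-1)$ and $\Pi_v(t)$ are *coordinate partitions* of $B_v$, meaning that each is given by agreement on a fixed set of coordinates. The argument is the one behind the canonical Ramsey theorem of Erdős and Rado (1950).

The two partitions correspond to the relations $s_v(x,x')\ge s_u(y,y')$ and $s_v(x,x')>s_u(y,y')$. Since $y,y'$ use other triples than $x,x'$, homogeneity shows that each relation depends only on the signs of the differences $x_i-x_i'$. Fix one of the relations, and call $i$ *free* if some equivalent pair has $x_i<x_i'$. In that pair we may move $x_i'$ to the top of $I_i$ and $x_i$ to either of the two lower points. By transitivity, two points differing only at $i$ are equivalent. By the dependence on signs alone, all such pairs are equivalent. So the relation is agreement on the non-free coordinates, as claimed.

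Ignore the times at which no node is active, and group the remaining times into *phases*. A maximal run of times at which one and the same node alone is active forms one phase. Every other time is a phase by itself. At a boundary between phases, for each $v$, a node other than $v$ is active immediately before or immediately after the boundary. Thus all partitions at phase boundaries are coordinate partitions. In each phase, every node therefore discloses a fixed set of its coordinates.

Now let $Z$ be a binary $(G,w)$-network. Let node $w_i$ take the value $1$ at the first point of $I_i$ if $Z_i=0$, and at the second point if $Z_i=1$. Set all other values to $0$. This is a binary $G$-process with trajectories in the sets $B_v$, so the clock turns it into an $H$-process.

Let $J$ be the set of coordinates disclosed by $v$ in some phase. Condition on the coordinates disclosed in earlier phases by the $H$-parents of $v$. Then $Z_J$ is independent of everything disclosed in earlier phases, jointly with everything disclosed by other nodes in the same phase. For a phase consisting of one time this is (2). For a longer phase it follows from (2) by contraction, because only $v$ is active.

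Order the positions by phase, then by node, then arbitrarily. Weak union gives (3), since $v$ is its own parent. The order does not depend on $Z$.

*Step 3: the order is regular on $m$ rounds.* Write $(v,k)$ for the position of $v$ in round $k$. Colour a pair $k<l$ by the set of $(u,v)$ with $(u,k)\prec(v,l)$. Keep $m$ homogeneous rounds and renumber them $1,\dots,m$. For $k\ne l$, the comparison of $(u,k)$ with $(v,l)$ now depends only on $u$, $v$ and the sign of $k-l$.

Write $u\sqsubseteq v$ if $(u,k)\prec(v,l)$ for some $k\ne l$. This relation is total. It is also transitive: if $u\sqsubseteq x\sqsubseteq v$, then $(u,k)\prec(x,3)\prec(v,l)$ for some $k\in\{2,4\}$ and $l\in\{1,5\}$. So it is given by a schedule $r_0$. Positions from different rounds and of different ranks are ordered by rank.

If $r_0(u)=r_0(v)$, then $(u,k)\prec(v,l)$ holds either exactly for $k<l$ or exactly for $k>l$, where $k\ne l$. Call the pair *forward* or *backward* accordingly. If it is forward, then $(u,1)\prec(v,2)\prec(u,3)$, so the pair $(u,u)$ is forward. The same holds for backward pairs. Hence each class of equal rank is entirely forward or entirely backward.

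*Step 4: the schedule.* Refine $r_0$ to $r$ by giving distinct ranks to the nodes within each backward class. Take an edge $a\to b$ of $G^r$ and its chosen walk.

Any word of length at most $m$ embeds in $w$, with its $l$-th letter in round $l$, and a binary network on it extends by constants. By Steps 2 and 3, such a network is $H$-ordered by the following order: first by $r_0$, then by increasing position in forward classes and by decreasing position in backward classes.

If the class of $b$ is forward, list the walk as in Lemma 4.1. The final node has the same predecessors as under $\prec_r$, so (P) gives $a\to b$ in $H$.

If the class of $b$ is backward, append the loop $b\to b$ to the walk. If $a$ is in the same class, also prepend the loop $a\leftarrow a$. List the non-sinks in topological order, then the final node, then the other sinks. All non-colliders have $r_0$-rank at least $r_0(b)$, and those with equality are listed before the final node. The initial node and the colliders have $r_0$-rank at most $r_0(b)$, and those with equality are listed after it. Since the class is backward, (P) applies again.

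Thus $G^r\subseteq H$. ■

We record three facts for the remaining proofs.

- **(F1)** Ranks do not decrease along edges of $G^r$. If $u\to v$ in $G$, then $G^r$ contains $u\to v$ when $r(u)\le r(v)$, and $v\to u$ otherwise.
- **(F2)** If $a\to c\leftarrow b$ in $G$, with $r(a)\le r(b)$ and $r(c)<r(b)$, then $a\to b$ in $G^r$.
- **(F3)** If $G^r\subseteq H$ and $H^{r'}\subseteq F$, then $G^{(r',r)}\subseteq F$, where $(r',r)$ is ordered lexicographically.

The first two are immediate from Definition 3.1. The third follows from Lemma 4.1 by sorting a word twice.

A schedule is *topological* if its classes are the components and ranks do not decrease along edges. Part (i) of the next lemma is a version of the path description of fill-in in vertex elimination (Rose et al., 1976).

**Lemma 4.2** *Let $r$ refine a topological schedule. Let $S$ be a component and $S_1$ its set of nodes of least rank. Let $b\in S$, $a\ne b$ and $r(a)\le r(b)$.*

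*(i) If $b\notin S_1$, then $a\to b$ in $G^r$ if and only if $M_S$ has a path from $a$ to $b$ whose inner nodes have rank at least $r(b)$.*

*(ii) If $b\in S_1$, then $a\to b$ in $G^r$ if and only if $M_S$ has a path, possibly of length zero, from $a$ to a parent of $b$ whose nodes other than $a$ lie in $S\setminus S_1$.*

*In particular, if $r$ is constant on $S$, the nodes of $S$ have the same parents in $G^r$ as in $G$.*

**Proof** Consider an $r$-open walk from $a$ to $b$. Every node on it is an ancestor of a sink, so by (O1) it lies in $S$ or in an earlier component. By (O2), the non-colliders lie in $S$. Every sink other than the final node is a child of a non-collider or of the final node, so it lies in $S$ too.

All arrows of the walk therefore point into $S$. After deleting the colliders, consecutive nodes are equal or adjacent in $M_S$. This gives the path in (i). If $b\in S_1$, no sink has rank below $r(b)$. Then (O3) forces the final node to be a sink and all non-colliders to lie in $S\setminus S_1$. This gives the path in (ii).

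Conversely, put $E=\{v\in S:r(v)<r(b)\}$ in case (i), and $E=S_1$ in case (ii). For each edge $\{z,z'\}$ of the given path, choose $v\in S$ with $z,z'\in\mathrm{pa}(v)$. Replace the edge by
$$z\to v\to\cdots\to e\leftarrow\cdots\leftarrow v\leftarrow z',$$
where $v\to\cdots\to e$ is a shortest directed path from $v$ to $E$, possibly of length zero.

In case (i), all sinks of the resulting walk have rank below $r(b)$ and all non-colliders have rank at least $r(b)$. In case (ii), append the arrow into $b$. Then all colliders have rank $r(b)$ and all non-colliders have greater rank. Both walks are $r$-open. ■

**Proof of Theorem 3.4**

*Proof of part (a).* Refine a topological schedule on $S$ only. Put $S_1=S\setminus K$, and give the nodes of $K$ distinct ranks that decrease in the order of removal in (D2). We check that $G^r\subseteq G$ using Lemma 4.2.

For $b\in K$, take a shortest path as in (i). If it had inner nodes, the one of greatest rank would have adjacent neighbours on the path by (D2), and the path could be shortened. So $a$ is a remaining neighbour of $b$ at its removal, hence a parent of $b$.

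For $b\in S\setminus K$, a path of positive length in (ii) shows that $a\in\partial K$ and that $b$ has a parent in $K$. Then $a\to b$ by (D1).

By (F1), $G^r$ has no edge from $K$ to $S\setminus K$. Theorem 3.2(a) now gives the assertion.

*Proof of part (b).* Strong connectivity provides an edge from any nonempty $K\subsetneq S$ to $S\setminus K$. So a graph with a detachable set is not reduced, by part (a).

Conversely, suppose $\mathcal T(G)=\mathcal T(G')$ with $G'\subsetneq G$. By Theorem 3.2, $G^r\subseteq G'$ for some $r$. Take an edge $u\to v$ of $G$ missing from $G'$. By (F1), $r(u)>r(v)$ and $v\to u$ is an edge of $G$. Thus $G$ has a cycle of length two, and $r$ is not constant on its component $S$.

A topological schedule $\tau$ satisfies $G^\tau=G$ by Lemma 4.2. Replacing $r$ by $(\tau,r)$ and using (F3), we may assume that $r$ refines $\tau$ and $G^r\subseteq G$.

Let $K$ be a connected component of the subgraph of $M_S$ induced on $S\setminus S_1$. The nodes of $\partial K$ lie in $S_1$ or in earlier components. If $b\in S\setminus K$ has a parent in $K$, then $b\in S_1$. Every node of $\partial K$ is joined to that parent through $K$, so Lemma 4.2(ii) gives (D1). In particular, $\partial K$ is a clique in $M_S$.

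Remove the nodes of $K$ in order of non-increasing rank. By Lemma 4.2(i), the remaining neighbours of a removed node $k$ are its parents. Let $y,y'$ be two of them, with $r(y)\le r(y')$. If $y'\in K$, the path $y,k,y'$ and Lemma 4.2(i) give $y\to y'$. Otherwise both belong to $\partial K$. In either case they are adjacent in $M_S$, so (D2) holds.

*Proof of part (c).* Each use of part (a) deletes an edge. So it suffices to find a detachable set, if one exists, in polynomial time.

Fix a component $S$ and $b\in S$. Call $K\subseteq S\setminus\{b\}$ *good* if it satisfies (D2), if $\partial K\subseteq\mathrm{pa}(b)$, and if
$$\mathrm{pa}(b')\setminus K=\mathrm{pa}(b)\setminus K$$
for every $b'\in S\setminus K$ with a parent in $K$. A nonempty good set is detachable. Conversely, a detachable set has $\mathrm{pa}(b')\setminus K=\partial K$ for all such $b'$, so it is good when $b$ is one of them.

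Start with $L=S\setminus\{b\}$, and apply the following operations as long as one of them shrinks $L$.

1. For a node $y$ of $M_S$ outside $L\cup\mathrm{pa}(b)$, delete from $L$ the neighbours of $y$.
2. For $b'\in S\setminus L$ with $\mathrm{pa}(b')\setminus L\ne\mathrm{pa}(b)\setminus L$, delete from $L$ the parents of $b'$.
3. Starting from the whole of $M_S$, greedily remove nodes of $L$ that meet the requirement in (D2). Replace $L$ by the set of removed nodes.

The first two operations preserve every good $K\subseteq L$ by definition. So does the third, because a removable node stays removable when other nodes are removed, as in the algorithm of Dor and Tarsi (1992). When no operation shrinks $L$, the set $L$ is itself good. It is therefore the largest good set. We repeat this for every $b$. ■

**Proof of Theorem 3.5**

*Necessity.* By Theorem 3.2, $G^r\subseteq H$ for some $r$. Then $\mathcal T(G)\subseteq\mathcal T(G^r)\subseteq\mathcal T(H)$, and since $H$ is reduced, $G^r=H$. Similarly $H^{r'}=G$ for some $r'$. Condition (i) follows from (F1).

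Let $a\to c\leftarrow b$ be a v-structure of $G$, with $r(a)\le r(b)$. By (i) and (F2), $r(c)\ge r(b)$. So both edges belong to $H$ by (F1). By symmetry, (ii) holds.

By (F3), $G^{(r',r)}\subseteq G$, and equality holds because $G$ is reduced. Hence $(r',r)$ does not decrease along edges of $G$, so $r$ is constant on each component of $G$. By (F1), the edges inside these components belong to $H$. By symmetry, $G$ and $H$ have the same components and the same edges inside them.

It remains to consider an edge $u\to b$ of $G$ entering a component $S$ with $|S|\ge2$. Suppose that $r(u)>r(b)$. By (F2) and (i), every parent $x\in S$ of $b$ is adjacent to $u$ in $G$. The edge must be $u\to x$, since $u\notin S$. Repeating this argument along edges of $S$, we find that $u$ is a parent of every node of $S$.

Now take $v,v'\in S$. Any $r$-open walk ending at $v$ remains $r$-open when extended by $v\leftarrow u\to v'$. So all nodes of $S$ have the same parents in $H=G^r$. Every singleton in $S$ is then detachable in $H$, a contradiction. Thus $r(u)\le r(b)$, and $u\to b$ belongs to $H$. By symmetry, (iii) holds.

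*Sufficiency.* We adapt the covered edge argument of Chickering (1995). This direction does not use that the graphs are reduced.

Suppose that $G\ne H$ satisfy (i)–(iii). Call an edge of $G$ *wrong* if it is not in $H$. By (i) and (iii), the two graphs have the same adjacencies and the same cycles, so wrong edges exist. Each of them is reversed in $H$, and neither of its ends lies on a cycle.

Order the components of $G$ topologically. Choose a wrong edge $x\to y$ with $y$ earliest and, subject to this, with $x$ latest. We claim that
$$\mathrm{pa}_G(y)=\mathrm{pa}_G(x)\cup\{y\}. \tag{4}$$

Let $z\to x$ in $G$, with $z\ne x$. This edge is not wrong, so $z\to x\leftarrow y$ in $H$. By (ii), $z$ and $y$ are adjacent. Since $y$ lies on no cycle, $z\to y$ in $G$.

Conversely, let $z\to y$ in $G$, with $z\ne x,y$. By (ii), $z$ and $x$ are adjacent. If $x\to z$ in $G$, then $z$ lies strictly between $x$ and $y$, so neither $x\to z$ nor $z\to y$ is wrong. This gives the cycle $x\to z\to y\to x$ in $H$, which is impossible. Hence $z\to x$, and (4) holds.

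Add the edge $y\to x$ to $G$. By (4), any directed path from $x$ to $y$ other than the edge itself would put $x$ on a cycle of $G$. So $\{x,y\}$ is a component of the enlarged graph. Its two nodes have the same parents, so both singletons are detachable. By Theorem 3.4(a), deleting either of the two edges gives the same model.

Thus reversing $x\to y$ preserves $\mathcal T(G)$. It creates no cycle and, by (4), preserves the v-structures. Conditions (i)–(iii) therefore still hold, and there is one wrong edge fewer. Induction completes the proof. ■

## 5. Summary

The table collects the graphical criteria.

| Property of the models | Graphical criterion |
|---|---|
| $\mathcal T(G)\subseteq\mathcal T(H)$ | $G^r\subseteq H$ for some schedule $r$ |
| No edge of $G$ is redundant | $G$ has no detachable set |
| $\mathcal T(G)=\mathcal T(H)$ | The reductions have the same adjacencies, v-structures and parents of nodes on cycles |
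| $\mathcal T(G)=\mathcal D(G)$ | A reduction of $G$ is acyclic |

Feedback that survives reduction imposes constraints beyond d-separation, and the model determines its orientation even when time is forgotten.

These results concern exact laws. The bound $N_0$ comes from Ramsey's theorem and is very large, although the example in Section 2 shows that small witnesses can exist. We have not determined the least $N_0$, nor whether Corollary 3.6 holds within the smaller family of homogeneous binary Markov chains.

## Appendix A. Proof of Theorem 3.7

For small real numbers $\beta_{uv}$, define a law on $\{-1,1\}^V$ by
$$p_\beta(x)\ \propto\ \prod_{v}\Big(1+x_v\sum_{u\in\mathrm{pa}(v)\setminus\{v\}}\beta_{uv}x_u\Big). \tag{A.1}$$

**Proposition A.1** *(i) The law $p_\beta$ belongs to $\mathcal D(G)$.*

*(ii) If $a$ and $b$ are not d-separated by $C$, then they are dependent given $C$ under some $p_\beta$ with $\beta$ supported on an acyclic subgraph.*

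**Proof** Let $A$ be a set closed under taking parents. Expand the product of the factors with $v\notin A$. A monomial corresponds to a set $R\subseteq V\setminus A$ and a choice of one parent for each $v\in R$. It survives summation over $x_{V\setminus A}$ only if every node of $R$ is itself chosen. The choices then form a permutation of $R$, and the monomial is constant.

Hence the marginal on $A$ is proportional to the product of the factors with $v\in A$. It therefore factorises along the moral graph of $A$. Assertion (i) follows because d-separation is equivalent to separation in the moral graph of the ancestors of the three sets involved (Lauritzen et al., 1990; for cyclic graphs see Spirtes, 1995, and Forré and Mooij, 2017).

For (ii) we reduce to a tree, as Geiger and Pearl (1990) do for DAGs. Choose a d-connecting trail, that is, a d-connecting walk without repeated nodes, with the fewest colliders. Subject to this, minimise the sum of the directed distances from the colliders to $C$. From each collider $v$ take a shortest directed path $\gamma_v$ to $C$.

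The path $\gamma_v$ meets the trail only at $v$. Otherwise, reroute the trail along $\gamma_v$ to the first other meeting point $x$. The new trail is d-connecting and $v$ is no longer a collider. The only possible new collider is $x$, which is closer to $C$. This contradicts our choice. Two paths $\gamma_v,\gamma_{v'}$ are also disjoint, since rerouting through the first node of $\gamma_v$ on $\gamma_{v'}$ would reduce the number of colliders. Thus the trail and these paths form a tree.

Put $\beta_{uv}=\varepsilon\ne0$ on the edges of this tree and $0$ elsewhere. Condition on all coordinates in $C$ being $1$. For a collider $v$ with trail neighbours $z,z'$, summing along $\gamma_v$ leaves a factor proportional to $1+\theta(x_z+x_{z'})$, where $\theta$ is a positive power of $\varepsilon$. As a $2\times2$ matrix it has determinant $-4\theta^2\ne0$. Every remaining edge of the trail contributes the nonsingular matrix $1+\varepsilon x_zx_{z'}$. The conditional table of $(x_a,x_b)$ is proportional to the product of these matrices, so it has rank two. ■

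**Proof of Theorem 3.7** Suppose that $\mathcal T(G)=\mathcal T(G_0)$ with $G_0$ acyclic. The laws in Proposition A.1(ii) are Bayesian networks on acyclic subgraphs of $G$, so they belong to $\mathcal T(G)=\mathcal D(G_0)$. Hence every d-separation of $G_0$ holds in $G$. This gives
$$\mathcal D(G)\subseteq\mathcal D(G_0)=\mathcal T(G)\subseteq\mathcal D(G).$$

Conversely, suppose that $\mathcal T(G)=\mathcal D(G)$. Each conditional independence under $p_\beta$ is a system of polynomial equations in $\beta$. By Proposition A.1 we can choose a small $\beta$ for which $p_\beta$ satisfies exactly the independences given by d-separation in $G$. By assumption, $p_\beta\in\mathcal T(G)$.

In a $G$-process producing $p_\beta$, every node has two possible trajectories, so it makes its only random choice at one fixed time. By (1), $p_\beta$ is then a Bayesian network on an acyclic subgraph $G_0$ of $G$, consisting of the edges along which these times increase. Every d-separation of $G_0$ holds for $p_\beta$, and hence in $G$. Therefore
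$$\mathcal T(G)\subseteq\mathcal D(G)\subseteq\mathcal D(G_0)=\mathcal T(G_0)\subseteq\mathcal T(G).$$
By Theorem 3.4(b), $G_0$ is a reduction of $G$. By Theorem 3.5, every other reduction is acyclic too. ■
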